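# Word Order Identifies Syntax over a Generic Lexicon

Claude

*Autonomous unpublished manuscript*

## Abstract

A sentence may be absent from a corpus because it is ill-formed, or because nobody has a reason to say it. We give conditions under which the corpus distribution tells these cases apart. The distribution is modelled as an unknown function of the bag of words (the context) times a structural weight. Each word carries a vector of weights over $k$ categories. The grammar is an arbitrary table of weights on category sequences, and need not be finite-state or context-free.

We prove that the factorization with the fewest categories is unique, up to a change of basis and one scalar per word and per length, at every sentence length where word order is not free and enough bags occur. We assume that the grammar and the word vectors are nondegenerate, that a large enough core of the vocabulary has generic vectors, and that the occurring bags satisfy density and connectivity conditions relative to this core. The context is otherwise adversarial, and may exclude all but an arbitrarily small fraction of the strings. At those lengths, word order then determines the grammaticality of every string, even one whose words never occur together. The conclusion fails without lexical ambiguity.

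We also give a constructive variant for sparse lexicons under a rank condition, a consistent estimator, and an application to generic weighted context-free grammars over large vocabularies.

## 1 Introduction

Chomsky (1957) observed that a grammatical but senseless sentence and an ungrammatical one can be equally absent from a corpus. A learner who sees only sentence frequencies therefore faces an identification problem. Syntax and meaning both shape the data, and different ways of dividing the work between them may produce the same distribution.

Bailly et al. (2023) give this problem a precise form. They attribute to context everything that depends only on which words occur together, and to structure the order in which these words appear. Their hypothesis is that this separation is enough to reveal syntactic categories, whatever the form of the grammar. Their identification result has two restrictions. Each word has a single category, and all observed sentences of a given length must share one category pattern (their Lemma 4).

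We study the hypothesis without these restrictions. At first sight it should fail. An arbitrary function of the bag of words absorbs every comparison except those between reorderings of one sentence. It can also set almost all bags to zero. Moreover, a string such as *cats eats mice* is ill-formed in every order, so its own reorderings reveal nothing.

Our main result (Theorem 1) is that the hypothesis nevertheless holds for every nondegenerate grammar, provided that sufficiently many words have generic category weights and that the occurring bags link the vocabulary together. Any model that fits the corpus with no more categories than the true one has the same lexicon, up to a change of basis and rescaling. It also makes the same grammaticality judgments at every length where order matters and enough bags occur.

The source of this rigidity is lexical ambiguity. A sentence containing ambiguous words mixes several bags of categories under a single contextual factor, so the order of its words reveals their relative weights. The difficulty is that the categories are unknown, and a competing model may place every word wherever it likes.

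### 1.1 Related work

The closest work is that of Bailly et al. (2023) and Bailly and Gábor (2020), who also consider probabilistic category assignments. Pereira (2000) showed empirically that a class-based model separates Chomsky's two example sentences. Hu et al. (2025) argue that string probability confounds message and grammaticality, so that it should be compared within minimal pairs. We show when comparisons within bags determine grammaticality across bags.

Identifiability and consistent learning are known for hidden Markov models (Allman et al., 2009; Hsu et al., 2012b) and for classes of probabilistic context-free grammars (Hsu et al., 2012a; Clark and Fijalkow, 2020). These results fix a formalism and assume that the corpus is sampled from the grammar itself. Roeder et al. (2021) identify softmax representations up to a linear map, under a rank condition. None of these settings has an unknown factor attached to each bag.

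Mathematically, our problem is close to generic rigidity and tensor completion (Cruickshank et al., 2023; Hamaguchi and Tanigawa, 2024). There, a known polynomial is measured exactly on the edges of a hypergraph. Here the polynomial is unknown and only ratios are measured. The problem also resembles projective reconstruction from generic cameras (Hartley and Schaffalitzky, 2009; Ito et al., 2017), except that our cameras are imposed by the grammar and need not be generic.

Two ideas in the proof come from elsewhere. Lemma 5 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), with transcendence degree in place of entropy. Lemma 4 uses an elementary case of the theorem of Rosenlicht (1961) on units of a product of varieties.

## 2 Syntactic Representation

### 2.1 Factorization with Ambiguous Words

Let $A$ be a finite vocabulary and $p$ a distribution over $A^+$. We write $\langle w\rangle$ for the bag (multiset) of words of $w$. A bag *occurs* if one of its orderings has positive probability. The *density* of a subset of a finite set is its relative size.

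**Definition 1.** A *representation of dimension $k$* is a pair $(e,T)$. The lexicon $e$ assigns a vector $e_a\in\mathbb R^k$ to each word $a$. The grammar $T$ consists of an $r$-linear form $T_r$ on $\mathbb R^k$ for each length $r$. The weight of $w=w_1\dots w_r$ is
$$G(w)=T_r(e_{w_1},\dots,e_{w_r}),$$
and $w$ is *grammatical* if $G(w)\ne0$. The representation *factorises* $p$ if there is a real function $c$ on bags such that
$$p(w)=c(\langle w\rangle)\,G(w)\qquad\text{for all }w\in A^+.$$

The coefficients of $T_r$ are weights on sequences of $r$ categories, and $G(w)$ sums over all ways of tagging $w$. Hidden Markov models and weighted context-free grammars are special cases. A factorising partition in the sense of Bailly et al. (2023) gives a factorization in which every $e_a$ is a basis vector.

For an $r$-linear form $T$ and $\sigma\in\mathfrak S_r$, put $T^\sigma(x_1,\dots,x_r)=T(x_{\sigma(1)},\dots,x_{\sigma(r)})$. The *order vector*
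$$O_T(x_1,\dots,x_r)=\big(T^\sigma(x_1,\dots,x_r)\big)_{\sigma\in\mathfrak S_r}$$
lists the weights of all orderings. Write $e_w=(e_{w_1},\dots,e_{w_r})$. If $(e,T)$ and $(e',T')$ both factorise $p$ and $\langle w\rangle$ occurs, then
$$O_{T'_r}(e'_w)=\lambda\,O_{T_r}(e_w)\neq0\quad\text{for some scalar }\lambda. \tag{1}$$
This is the only information about $p$ that our uniqueness theorems use.

### 2.2 Properties of a Grammar

**Definition 2.** Let $T$ be an $n$-linear form, with $n\ge2$.

- $T$ is *order-sensitive* if the forms $T^\sigma$ span a space of dimension at least two.
- $T$ is *reduced* if $O_T(y,\cdot,\dots,\cdot)\equiv0$ only for $y=0$.
- A vector $y$ is *active* for $T$ if the forms $T^\sigma(y,\cdot,\dots,\cdot)$ span a space of dimension at least two.

With nonnegative weights, order-sensitivity just means that $T$ is not symmetric, that is, word order is not completely free. It forces $k\ge2$. A reduced grammar has no redundant category. A word is active if the preferred orders of a sentence containing it depend on the other words.

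**Example 1.** Take four categories: singular noun, plural noun, singular verb and plural verb, in that order. Transitive sentences with subject agreement are described by
$$T_3(x,y,z)=(x_1y_3+x_2y_4)(z_1+z_2).$$
This form is order-sensitive and reduced, and the four basis vectors are active. If *cats, mice, ideas, eat, eats* are unambiguous, then *ideas eat mice* is grammatical, and no ordering of *cats eats mice* is.

### 2.3 Properties of a Context

Fix a length $n\ge2$ and a set $C\subseteq A$ of $m$ words, called the *core*. The core is *generic* if the $km$ coordinates of its vectors are algebraically independent over the field generated by the coefficients of $T_n$. For every fixed $T_n$, this holds for Lebesgue-almost every choice of core vectors. In particular, it holds almost surely after an arbitrarily small random perturbation with a density.

Some bags must occur if anything is to be learned. We express this through substitutability, in the tradition of Harris (1954).

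**Definition 3.** A *frame* of a word $a$ is a string $u\in C^{n-1}$ such that $\langle au\rangle$ occurs. The distribution $p$ is *$(\delta,D)$-connected at length $n$* if:

1. the frames of each word of $A$ have density at least $\delta$ in $C^{n-1}$;
2. the graph on $C$ that joins two words when their common frames have density at least $\delta$ stays connected after any set of at most $D$ vertices is deleted.

This condition concerns only which bags occur. It places no constraint on the values of their probabilities.

## 3 Geometry of Word Order

### 3.1 Uniqueness of the Minimal Factorization

Call a length $r$ *covered* if $T_r$ is order-sensitive and the strings of $C^r$ whose bag occurs have density greater than $1-(1-k^2/m)^r$. For $m>k^2$, a density greater than $rk^2/m$ suffices, and so does density one.

**Theorem 1.** Let $(e,T)$ be a representation of dimension $k$ that factorises $p$. Let $n\ge2$, $0<\delta\le1$ and
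$$D=k^n+8n^2k^2/\delta .$$
Assume that:

- **(H1)** $T_n$ is order-sensitive and reduced;
- **(H2)** the core is generic, $m\ge 2nD/\delta$, and the vectors of the other words are active for $T_n$;
- **(H3)** $p$ is $(\delta,D)$-connected at length $n$.

Let $(e',T')$ be any representation of dimension $k'\le k$ that factorises $p$. Then $k'=k$, and there are $S\in GL_k(\mathbb R)$ and nonzero scalars $t_a$ such that
$$e'_a=t_a\,Se_a\qquad\text{for all }a\in A. \tag{2}$$
The length $n$ is covered. For every covered length $r$ there is $\kappa_r\ne0$ such that $T'_r(S\,\cdot,\dots,S\,\cdot)=\kappa_rT_r$, and hence
$$G'(w)=\kappa_r\,t_{w_1}\cdots t_{w_r}\,G(w)\qquad\text{for all }w\in A^r. \tag{3}$$
If every bag of $n$ core words occurs, the term $k^n$ in $D$ can be replaced by $2k^3$.

Equation (3) holds whether or not $\langle w\rangle$ occurs. At covered lengths, all factorizations of least dimension therefore have the same grammatical sentences and the same relative weights for the orderings of every bag. By (2), they agree on which words have proportional vectors, so they group the unambiguous words into the same parts of speech.

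The remaining freedom cannot be removed, since $c$ absorbs the factors $t_a$ and $\kappa_r$. These factors correspond to word frequency and sentence length, the two effects for which acceptability scores are commonly normalised (Lau et al., 2017).

The grammar is not assumed generic, and the context and the competing model may both depend on the lexicon. For fixed $k$ and $n$, the density $\delta$ may be of order $m^{-1/2}$.

**Example 2.** Add to Example 1 a large generic core with positive vectors, and any number of unambiguous words. Let the occurring bags be the three-word bags with at most one word outside the core. Then (H3) holds with $\delta=1$, although the density of strings whose bag occurs tends to zero as the vocabulary grows.

No two of *cats, mice, ideas, eat, eats* ever appear together. Yet every factorization of dimension at most four accepts *ideas eat mice* and rejects *cats eats mice*.

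### 3.2 Outline of the Argument

Each word has a true vector and a competing vector. Suppose that, in one occurring bag, these pairs of vectors are algebraically independent of one another and the true vectors are generic. Equation (1) then behaves as a functional equation.

The true vector of each word can be recovered rationally from its competing vector, which gives $k'\ge k$. When $k'=k$, the converse also holds. The forms $T_n^\sigma$ have no common factor, which forces the scalar $\lambda$ to split into one factor per word. The correspondence between the two vectors must then be linear (Lemma 4).

A competing model need not have this independence. However, independence holds in most bags once we treat the vectors of a bounded number of words as constants (Lemma 5). Doing so destroys the genericity of at most $D$ core words. Connectivity glues the linear maps of the other core words into a single one, and a counting argument handles the remaining words and lengths.

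### 3.3 Role of the Hypotheses

**Ambiguity.** In Example 1, suppose that every word is unambiguous. No bag made of two plural nouns and a singular verb occurs. Adding $x_2y_3z_2$ to $T_3$, and setting $c=0$ on those bags, gives another factorization of dimension four. It accepts *cats eats mice*. Thus the conclusion fails for partitions.

**Minimality.** In Example 2, add a fifth coordinate, equal to $1$ outside the core and $0$ on it, and add $x_5y_5z_5$ to $T_3$. The result factorises $p$ and accepts every string of three non-core words. One extra dimension is enough to break the conclusion.

**Connectivity.** In Example 1, suppose that the vocabulary consists of two topics that never meet. Exchanging singular and plural within one topic preserves the factorization, and changes the judgments on mixed sentences.

**Order.** If $T_r$ is symmetric, it can be replaced by any symmetric form that does not vanish on the occurring bags.

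## 4 Syntax Identification

### 4.1 Sparse Lexicons

A generic core word has nonzero weight in every category. Genericity can be dropped if a single frame distinguishes all categories. Call a string $u$ of length $n-1$ *separating* if the linear map $y\mapsto O_{T_n}(y,e_u)$ is injective.

In Example 1, take *walk* $=(1,0,0,1)$ and *walks* $=(0,1,1,0)$. The four orders in which $y$ comes first or second have weights $y_1,y_2,y_3,y_4$, so this pair is separating.

**Theorem 2.** Let $(e,T)$ have dimension $k$ and factorise $p$. Suppose that some separating string $u$ is such that $\langle au\rangle$ occurs for every $a\in A$. Let $C\subseteq A$ be such that no nonzero quadratic form vanishes on all the vectors $e_a$, $a\in C$.

Then every factorization of $p$ of dimension $k'\le k$ has $k'=k$ and satisfies (2). It satisfies (3) at each length $r$ such that $T_r$ is order-sensitive and every bag of $r$ words of $C$ having a grammatical ordering occurs.

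The condition on $C$ holds as soon as $C$ contains an unambiguous word for each category and, for each pair of categories, a word with exactly those two. The proof recovers the lexicon and these $T_r$ from $p$ by linear algebra.

### 4.2 Identification from a Sample

Let $\hat p$ be the empirical distribution of $M$ independent sentences drawn from $p$ conditioned on length $n$. Consider the triples $(e',T'_n,c')$ whose entries are at most $\log M$ in absolute value and which satisfy
$$\max_{w\in A^n}\big|c'(\langle w\rangle)G'(w)-\hat p(w)\big|\le M^{-1/3}.$$
The learner returns such a triple of least dimension, with weight function $G_M$. It does not need to know $k$, $\delta$ or the core.

**Proposition 1.** Under the hypotheses of Theorem 1, almost surely the returned dimension is $k$ for all large $M$, and there are scalars $\kappa,t_a$, depending on $M$, such that
$$\kappa\,t_{w_1}\cdots t_{w_n}\,G_M(w)\longrightarrow G(w)\qquad\text{for all }w\in A^n.$$

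In particular, for nonnegative $G$, the predicted distribution of orders converges to the true one on every bag of $n$ words that has a grammatical ordering. This includes bags of probability zero.

### 4.3 Context-Free Grammars

When the formalism is known, short sentences can determine all the longer ones. A weighted context-free grammar in Chomsky normal form with $k$ nonterminals consists of lexical vectors $e_a$, a bilinear map $\mu:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ of rule weights, and a linear form $s$ of root weights. Its weight function is $G(w)=s(I(w))$, where $I(a)=e_a$ and, for longer strings,
$$I(w)=\sum_{w=uv,\ u,v\in A^+}\mu(I(u),I(v)).$$

**Corollary 1.** Let $k\ge2$, $0<\delta\le1$ and $|A|\ge132k^2/\delta^2$. For almost every such grammar, the following holds for every $p$ that it factorises. Suppose that $p$ is $(\delta,33k^2/\delta)$-connected at length two, with $C=A$, and that the strings of $A^3$ whose bag occurs have density greater than $3k^2/|A|$.

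Then every such grammar with at most $k$ nonterminals that factorises $p$ satisfies $G'(w)=\kappa\prod_i t_{w_i}\,G(w)$ for all $w$ of length at least two, for some nonzero $\kappa$ and $t_a$.

## 5 Conclusion

Under the hypotheses of Theorem 1, the separation of context from structure is enough to identify syntax. One needs no model of meaning and no grammatical formalism, only a preference for the fewest categories. Word order then determines even those constraints, such as agreement, that reject a bag in all of its orders. Lexical ambiguity makes this possible, and the corresponding statement for partitions of the vocabulary is false.

## 6 Limitations

Theorem 1 is an identifiability result. We give no efficient algorithm for its general setting and no explicit sample size for Proposition 1. The bound on the core is large, and we do not claim that it is sharp. Lexicons with bounded ambiguity are covered only under the hypotheses of Theorem 2. The categories are identified as a vector space, without a preferred basis.

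We also assume that the factorization is exact. A semantic preference between two orderings of the same words therefore counts as structure.

## Appendix – Proofs

All fields are subfields of $\mathbb C$. The properties in Definition 2 are rank conditions, so field extensions do not affect them. Two families $(P_i)$ and $(P'_i)$ of numbers or polynomials are *parallel* if $P_iP'_j=P_jP'_i$ for all $i,j$.

### Common factors

**Lemma 1.** Let $(P_i)$ be a finite family of multilinear forms in $r\ge1$ vector variables. Suppose that permuting the variables permutes the family, and that the family spans a space of dimension at least two. Then the $P_i$ have no nonconstant common factor, and every family of multilinear forms parallel to $(P_i)$ is a constant multiple of it.

*Proof.* Let $g$ be the greatest common divisor of the $P_i$. As a factor of a nonzero multilinear form, $g$ is homogeneous of degree $0$ or $1$ in each vector variable. Permuting the variables changes $g$ only by a scalar, so these degrees are all equal. If they were $1$, every $P_i$ would be a scalar multiple of $g$. Hence $g$ is constant.

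A parallel family has the form $P'_i=\lambda P_i$ for a rational function $\lambda$. The reduced denominator of $\lambda$ divides every $P_i$, so $\lambda$ is a polynomial. Comparing degrees shows that it is constant. □

**Lemma 2.** Let $T$ be an $n$-linear form, with $n\ge2$.

(a) If $T$ is reduced, $y$ is active, and $O_T(y',\cdot)$ is parallel to $O_T(y,\cdot)$, then $y'$ is a multiple of $y$.

(b) If $T$ is order-sensitive, then some nonzero homogeneous polynomial, with coefficients in the field generated by those of $T$, vanishes on all inactive vectors.

*Proof.* (a) Apply Lemma 1 in the last $n-1$ variables. It gives a constant $\kappa$ with $O_T(y'-\kappa y,\cdot)\equiv0$, so $y'=\kappa y$.

(b) Inactivity is the vanishing of the $2\times2$ minors of a matrix that is linear in $y$. If all these minors were zero polynomials, every ratio $T^\sigma/T^\tau$ would depend on the first vector variable alone. Exchanging the first two variables permutes these ratios, so each would also depend on the second variable alone. They would all be constant, contradicting order-sensitivity. □

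The next lemma is the counting argument of Schwartz (1980).

**Lemma 3.** Let $C$ be a generic core with $m>k^2$. Let $Q\neq0$ be a polynomial that is a quadratic form in each of $r$ vector variables. The strings $w\in C^r$ with $Q(e_w)=0$ have density at most $1-(1-k^2/m)^r\le rk^2/m$.

*Proof.* There exist $\binom{k+1}2$ vectors on which no nonzero quadratic form vanishes, namely the basis vectors and their pairwise sums. This property is the nonvanishing of a determinant with integer coefficients, so any $\binom{k+1}2$ core vectors have it. A nonzero quadratic form thus vanishes on fewer than $k^2$ core vectors.

Regard $Q$ as a polynomial in its last $r-1$ variables. One of its coefficients is a nonzero quadratic form in the first variable, so at least $m-k^2$ choices of $w_1$ leave a nonzero polynomial. By induction, $Q(e_w)\ne0$ for at least $(m-k^2)^r$ strings. □

### One independent bag

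Write $\operatorname{td}(z/F)$ for the transcendence degree of $F(z)$ over $F$. Tuples $z_1,\dots,z_n$ are *independent* over $F$ if
$$\operatorname{td}(z_1,\dots,z_n/F)=\sum_i\operatorname{td}(z_i/F).$$
A vector is *normalised* if its first nonzero coordinate is $1$. A normalised $x\in\mathbb C^k$ is *generic* over $F$ if $\operatorname{td}(x/F)=k-1$.

We use two standard facts.

- A multihomogeneous polynomial over $F$ that vanishes at independent generic vectors is zero.
- If $F$ is algebraically closed and $z,z'$ are independent over $F$, then $F(z)$ and $F(z')$ are linearly disjoint over $F$. That is, an $F$-basis of one stays linearly independent over the other (Lang, 2002, Chapter VIII, §4).

**Lemma 4.** Let $F$ be algebraically closed. Let $T$ be a reduced, order-sensitive $n$-linear form on $F^k$, and let $U$ be an $n$-linear form on $F^{k'}$, with $k'\le k$. Let $x_i\in\mathbb C^k$ and $x'_i\in\mathbb C^{k'}$ be normalised, for $1\le i\le n$. Suppose that:

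1. each $x_i$ is generic over $F$;
2. the pairs $(x_i,x'_i)$ are independent over $F$;
3. $O_U(x'_1,\dots,x'_n)=\lambda\,O_T(x_1,\dots,x_n)$ with $\lambda\ne0$.

Then $k'=k$ and $U$ is reduced. Moreover, there are $S_i\in GL_k(F)$ such that $x'_i$ is proportional to $S_ix_i$ and
$$O_U(S_1y_1,\dots,S_ny_n)=O_T(y_1,\dots,y_n)$$
identically in $y_1,\dots,y_n$.

*Proof.* Put $K_i=F(x_i,x'_i)$, and let $L$ be the field generated by $K_2,\dots,K_n$. Fix an $F$-basis of $L$. It is linearly independent over $K_1$. The hypotheses are symmetric in the indices, so what we prove for $i=1$ holds for every $i$. Both order vectors are nonzero, by genericity and hypothesis 3.

*Step 1: the coordinates of $x_i$ lie in $F(x'_i)$.* Consider the linear system in $y\in K_1^k$ stating that $O_T(y,x_2,\dots,x_n)$ is parallel to $O_U(x'_1,\dots,x'_n)$.

By hypothesis 3, it states that $O_T(y,x_2,\dots,x_n)$ is parallel to $O_T(x_1,x_2,\dots,x_n)$. The vectors $x_2,\dots,x_n$ are independent and generic over $K_1$, so this is equivalent to $O_T(y,\cdot)$ being parallel to $O_T(x_1,\cdot)$. By Lemma 2(b), $x_1$ is active. By Lemma 2(a), the solution space is the line $K_1x_1$.

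Each equation of the original system has the form $\sum_{j,l}\alpha_{jl}\,y_j\,(x'_1)_l=0$, with $\alpha_{jl}\in L$. Expanding the $\alpha_{jl}$ in the basis of $L$ gives an equivalent system with coefficients in $F(x'_1)$. Its solution line is therefore spanned by a vector over $F(x'_1)$. As $x_1$ is normalised, its coordinates lie in $F(x'_1)$.

It follows that $k-1\le\operatorname{td}(x'_i/F)\le k'-1$. So $k'=k$, and each $x'_i$ is generic.

*Step 2: $K_i=F(x_i)=F(x'_i)$.* Suppose that $U$ is not reduced. Then it descends to a quotient of $F^k$ of dimension $k-1$. The images of the $x'_i$ are nonzero, since their order vector is nonzero. After normalisation they satisfy hypotheses 1–3 in dimension $k-1$, contradicting Step 1. So $U$ is reduced.

Suppose that $U$ is not order-sensitive. Then $O_T(x_1,\dots,x_n)$ is proportional to a vector with entries in $F$. By genericity the forms $T^\sigma$ are all proportional, a contradiction.

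We may therefore apply Step 1 with the roles of $(T,x_i)$ and $(U,x'_i)$ exchanged. This proves the claim.

*Step 3: $\lambda=\chi_1\cdots\chi_n$ with $\chi_i\in K_i^\times$.* Let $R$ be the ring generated by $K_1,\dots,K_n$. The $n(k-1)$ nonconstant coordinates of the $x_i$ are algebraically independent over $F$. By Step 2, $R$ is the polynomial ring in these coordinates, localised at the nonzero polynomials that involve a single $x_i$. Thus $R$ is a unique factorization domain, and its units are exactly the products $\chi_1\cdots\chi_n$ with $\chi_i\in K_i^\times$.

The elements $T^\sigma(x_1,\dots,x_n)$ have no common prime factor in $R$. Indeed, such a factor would homogenise to a nonconstant common factor of the forms $T^\sigma$, contrary to Lemma 1. For every $\sigma$,
$$\lambda\,T^\sigma(x_1,\dots,x_n)=U^\sigma(x'_1,\dots,x'_n)\in R.$$
Hence $\lambda\in R$. By Step 2, the same ring $R$ has the same description in terms of the $x'_i$, and the same argument applied to $U$ gives $\lambda^{-1}\in R$. So $\lambda$ is a unit.

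*Step 4: linearity.* Put $v_i=x'_i/\chi_i\in K_i^k$. Then
$$O_U(v_1,\dots,v_n)=O_T(x_1,\dots,x_n).$$
Expand both sides in the basis of $L$ and compare coefficients. Those on the left are $F$-linear forms evaluated at $v_1$. Those on the right are $F$-linear forms evaluated at $x_1$.

A common zero $y\in F^k$ of the latter forms satisfies $O_T(y,x_2,\dots,x_n)=0$. By genericity $O_T(y,\cdot)\equiv0$, so $y=0$. These forms therefore span the dual of $F^k$, and $x_1=Hv_1$ for a $k\times k$ matrix $H$ over $F$.

The coordinates of $x_1$ are linearly independent over $F$, so $H$ is invertible. Put $S_1=H^{-1}$, and define the other $S_i$ in the same way. The required identity holds at the independent generic vectors $x_1,\dots,x_n$, so it holds identically. □

### Making most bags independent

**Lemma 5.** Let $F_1$ be a field and $C$ a finite set. For each $a\in C$, let $z_a$ be a finite tuple with $\operatorname{td}(z_a/F_1)\le d$. For a string $u$, write $z_u$ for the concatenation of the $z_{u_i}$. Let $\eta>0$.

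There is $B\subseteq C$, with $|B|\le(n-1)d/\eta$, such that the following holds over $F_1(z_b:b\in B)$. For every $a\in C$ and $1\le r\le n-1$, the strings $u\in C^r$ for which $z_a$ and $z_u$ are not independent have density at most $\eta$.

*Proof.* Let $\Phi(B)$ be the average of $\operatorname{td}\big(z_u/F_1(z_b:b\in B)\big)$ over $u\in C^{n-1}$. Then $0\le\Phi(B)\le(n-1)d$.

Start with $B=\varnothing$. If some $a$ violates the conclusion for $r=n-1$, add it to $B$. No term of the average increases, and a fraction greater than $\eta$ of the terms decrease by at least one. So $\Phi$ decreases by more than $\eta$, and the process stops within $(n-1)d/\eta$ steps.

Smaller values of $r$ follow, because independence from a tuple implies independence from its subtuples. □

### Proof of Theorem 1

Every word lies in an occurring bag of size $n$, so $e_a$ and $e'_a$ are nonzero by (1). Let $x_a$ and $x'_a$ be their normalisations, and put $z_a=(x_a,x'_a)$. Let $F_0$ be the field generated by the coefficients of $T_n$. Write $D=N+8n^2k^2/\delta$, where $N=k^n$, or $N=2k^3$ in the last case of the theorem.

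*Step 1: a field of definition.* We find a field $F_1\supseteq F_0$, of transcendence degree at most $N$ over $F_0$, and an $n$-linear form $U$ over $F_1$, such that $O_U(x'_w)$ is a nonzero multiple of $O_{T_n}(x_w)$ whenever $w\in C^n$ and $\langle w\rangle$ occurs.

For $N=k^n$, take $U=T'_n$ and adjoin its coefficients to $F_0$.

Now suppose that every bag of $n$ core words occurs. Choose $B_0\subseteq C$, with $|B_0|\le k^2$, such that the tensors $x_b\otimes x'_b$, $b\in B_0$, span all the $x_a\otimes x'_a$, $a\in C$. Put $F_1=F_0(z_b:b\in B_0)$. Its transcendence degree over $F_0$ is at most $2k^3$.

The equations stating that $O_U(x'_w)$ is parallel to $O_{T_n}(x_w)$ are linear in $U$ and linear in each $x_{w_i}\otimes x'_{w_i}$. They therefore hold on $C^n$ as soon as they hold on $B_0^n$, and their real solution space has a basis over $F_1$. For each $w\in C^n$, the solutions with $O_U(x'_w)=0$ form a proper subspace, since $T'_n$ lies outside it. Some rational combination of the basis avoids these finitely many subspaces. We take it as $U$.

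*Step 2: regular words.* Apply Lemma 5 with $d=2k$ and $\eta=\delta/(2n)$. It gives a set $B$ with $|B|\le4n^2k/\delta$. Let $F$ be the algebraic closure of $F_1(z_b:b\in B)$. Its transcendence degree over $F_0$ is at most $N+2k|B|\le D$.

Call $a\in C$ *regular* if $x_a$ is generic over $F$. Since the core is generic,
$$m(k-1)=\operatorname{td}\big((x_a)_{a\in C}/F_0\big)\le D+\sum_{a\in C}\operatorname{td}(x_a/F).$$
So at most $D$ core words are irregular. By (H3), the graph induced on the regular words is connected. It has at least $m-D>k+1$ vertices.

*Step 3: a single matrix for all regular words.* Let $a,b$ be adjacent regular words, and choose $u\in C^{n-1}$ uniformly. Each of the following $n$ events has probability at most $\eta$, with dependence taken over $F$:

- $z_a$ and $z_u$ are dependent;
- $z_b$ and $z_u$ are dependent;
- $z_{u_i}$ and $z_{u_{i+1}\dots u_{n-1}}$ are dependent, for a given $1\le i\le n-2$.

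The probability that $u$ contains an irregular word is at most $(n-1)D/m<\delta/2$. The total is less than $\delta$, so some common frame $u$ of $a$ and $b$ avoids all these events. Lemma 4 then applies to both $au$ and $bu$.

In particular, $k'=k$ and $U$ is reduced. Every regular word $a$ has a regular neighbour, and hence a matrix $S_a\in GL_k(F)$ with $x'_a$ proportional to $S_ax_a$. This matrix is unique up to a scalar, because a matrix over $F$ with a generic eigenvector is scalar.

The two applications of Lemma 4 thus give nonzero $\alpha,\beta\in F$ such that
$$O_U(\alpha S_ay_1,S_{u_1}y_2,\dots,S_{u_{n-1}}y_n)=O_{T_n}(y_1,\dots,y_n)=O_U(\beta S_by_1,S_{u_1}y_2,\dots,S_{u_{n-1}}y_n).$$
Since $U$ is reduced and the $S_{u_i}$ are invertible, $\alpha S_a=\beta S_b$. By connectivity, a single matrix $S$ serves for all regular words.

Scale $S$ so that one entry equals $1$. The vectors $x_a$ and $x'_a$ are real, so $S$ and its complex conjugate agree projectively on $k+1$ points in general position. They are therefore proportional, and hence equal. So $S$ is real.

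After changing basis and rescaling words in the competing representation, we may assume that $e'_a=e_a$ for every regular $a$.

*Step 4: the grammar at length $n$.* By (H3), the strings of $C^n$ whose bag occurs have density at least $\delta$. Those made only of regular words have density at least
$$\delta-nD/m\ge\delta/2>nk^2/m.$$
In particular, $n$ is covered. By (1), the polynomials $T_n^\sigma\,{T'_n}^{\tau}-T_n^\tau\,{T'_n}^{\sigma}$ vanish on these strings. They are zero by Lemma 3. Lemma 1 gives $T'_n=\kappa_nT_n$, and $\kappa_n\ne0$ by (1).

*Step 5: the other words.* Let $a\in A$. Its vector is active, by (H2) if $a\notin C$ and by Lemma 2(b) if $a\in C$. The frames of $a$ made of regular words have density at least $\delta/2>(n-1)k^2/m$. For each such frame $u$, the vector $O_{T_n}(e'_a,e_u)$ is parallel to $O_{T_n}(e_a,e_u)$.

By Lemma 3, $O_{T_n}(e'_a,\cdot)$ is parallel to $O_{T_n}(e_a,\cdot)$. By Lemma 2(a), the nonzero vector $e'_a$ is a multiple of $e_a$. This proves (2), and we may now assume that $e'=e$.

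*Step 6: the other lengths.* Let $r$ be covered. By (1) and Lemma 3, $O_{T'_r}$ is parallel to $O_{T_r}$. Lemma 1 gives $T'_r=\kappa_rT_r$. Some bag of size $r$ occurs, so $\kappa_r\ne0$. Undoing the change of basis and the rescalings gives (3). □

### Proof of Theorem 2

Put $\Lambda(y)=O_{T_n}(y,e_u)$ and $\Lambda'(y)=O_{T'_n}(y,e'_u)$. By (1), $\Lambda'(e'_a)=t_a\Lambda(e_a)$ with $t_a\ne0$, for every $a$.

The vectors $e_a$ span $\mathbb R^k$, since otherwise the square of a nonzero linear form would vanish on them. So the image of $\Lambda'$ contains that of $\Lambda$, which has dimension $k$. Hence $k'=k$, the map $\Lambda'$ is injective, and (2) holds with $S=\Lambda'^{-1}\Lambda$. We may assume that $e'=e$.

Let $r$ be as in the statement. For $w\in C^r$, either $\langle w\rangle$ occurs or $O_{T_r}(e_w)=0$. In both cases the polynomials $T_r^\sigma\,{T'_r}^{\tau}-T_r^\tau\,{T'_r}^{\sigma}$ vanish at $e_w$. They are quadratic forms in each variable, so the hypothesis on $C$, applied one variable at a time, shows that they are zero. Lemma 1 gives $T'_r=\kappa_rT_r$.

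Since $T_r\ne0$ and the vectors of $C$ span $\mathbb R^k$, some string of $C^r$ is grammatical. Its bag occurs, so $\kappa_r\ne0$. □

The argument is constructive. The vector of probabilities of the orderings of $au$ is a nonzero multiple of $\Lambda(e_a)$. Writing these vectors in a basis of their span gives the lexicon, up to (2). The form $T_r$ is then, up to a scalar, the only nonzero solution of the linear equations $p(w)G(w')=p(w')G(w)$, taken over $w,w'\in C^r$ with $\langle w\rangle=\langle w'\rangle$.

### Proof of Proposition 1

Let $p_n$ be $p$ conditioned on length $n$. Theorem 1 applies to $p_n$. For a triple with weight function $G'$, put
$$E(G')=\inf_{\kappa,t}\ \max_{w\in A^n}\big|\kappa\,t_{w_1}\cdots t_{w_n}G'(w)-G(w)\big|.$$
As an infimum of continuous functions, $E$ is upper semicontinuous. By Theorem 1, it vanishes on every exact factorization of $p_n$ of dimension $k$, and there is no exact factorization of smaller dimension.

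By compactness, for every $\ell\ge1$ there is $\varepsilon\in(0,1]$ with the following property. If a triple has dimension at most $k$, has entries bounded by $\ell$, and satisfies $\|c'G'-p_n\|_\infty\le\varepsilon$, then its dimension is $k$ and $E(G')\le1/\ell$.

Let $\varepsilon(\ell)>0$ be the supremum of such $\varepsilon$. By the Tarski–Seidenberg theorem, it is a semialgebraic function of $\ell$. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, §2.6). Applying this to $1/\varepsilon(\ell)$ gives a constant $q$ such that $\varepsilon(\ell)\ge\ell^{-q}$ for large $\ell$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|\hat p-p_n\|_\infty\le M^{-1/3}$ for all large $M$. The true triple is then admissible for large $M$. The returned triple therefore has dimension at most $k$ and lies within $2M^{-1/3}$ of $p_n$.

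Eventually $2M^{-1/3}<(\log M)^{-q}$. The returned dimension is then $k$, and $E(G_M)\le1/\log M$. □

### Proof of Corollary 1

One has $T_2=s\circ\mu$ and
$$T_3(x,y,z)=T_2(\mu(x,y),z)+T_2(x,\mu(y,z)).$$
When $T_2$ is nondegenerate, define $\Theta$ by $T_2(x,v)=T_2(v,\Theta x)$ for all $x,v$. Each of the following conditions is Zariski-open in $(s,\mu)$ and can be satisfied, so all three hold for almost every grammar.

- $T_2$ is nondegenerate, and $-1$ is not an eigenvalue of $\Theta^{\otimes3}$. Any bilinear form can arise as $T_2$, and the standard inner product gives $\Theta=\mathrm{Id}$.
- $T_2$ is order-sensitive. The single rule $1\to2\ 1$ with root $1$ gives $T_2(x,y)=x_2y_1$.
- $T_3$ is order-sensitive. The same rule gives $T_3(x,y,z)=x_2y_2z_1$.

For almost every grammar, the core $C=A$ is also generic. Theorem 1 applies with $n=2$, since $D\le33k^2/\delta$ and $4D/\delta\le|A|$. Lengths two and three are covered.

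Let $\mu'$ be the rule map of the competing grammar. After a change of basis and a rescaling of words, we have $e'=e$, $T'_2=\kappa_2T_2$ and $T'_3=\kappa_3T_3$. Put $\rho=\kappa_3/\kappa_2$ and $\nu=\mu'-\rho\mu$. Then
$$T_2(\nu(x,y),z)+T_2(x,\nu(y,z))=0.$$

We separate the two tree shapes, in the spirit of the unmixing of Hsu et al. (2012a). With $W(x,y,z)=T_2(\nu(x,y),z)$, the last identity reads $W(x,y,z)=-W(y,z,\Theta x)$. Applying it three times gives
$$W(x,y,z)=-W(\Theta x,\Theta y,\Theta z).$$
Since $-1$ is not an eigenvalue of $\Theta^{\otimes3}$, we get $W=0$, and hence $\mu'=\rho\mu$.

By induction, $I'(w)=\rho^{|w|-1}I(w)$. For $|w|\ge2$,
$$G'(w)=\sum_{w=uv}T'_2(I'(u),I'(v))=\kappa_2\,\rho^{|w|-2}\,G(w).$$
Absorbing $\rho$ into the factors $t_a$ completes the proof. □
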